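# Maximum Weight Capacitated b-Matching in General Graphs: A Decomposition Theorem and a Subquadratic Algorithm for Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Kavitha reduced maximum weight matching, with weights in {1, …, W}, to W maximum cardinality problems. They did the same for capacitated b-matching in bipartite graphs and asked about general graphs. We answer their question. In a loopless multigraph with m edges and arbitrary integral quotas and capacities, W calls to a maximum cardinality b-matching algorithm give the maximum weight and an integral optimal dual solution. One more call gives an optimal b-matching. Every call is on a graph with O(m) edges. For polynomially bounded quotas and capacities, we obtain a Las Vegas algorithm with expected running time W·m^{5/3+o(1)}. On sparse graphs this improves the Õ(nm) bound whenever W ≤ n^{1/3−ε}. We do not improve the running time for ordinary matchings.

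## 1. Introduction

We are given a loopless multigraph G = (V, E) with n vertices, none isolated, and m edges. It has weights w: E → {1, …, W}, where W is the largest weight, together with quotas b: V → Z_{>0} and capacities c: E → Z_{>0}. Write δ(v) for the edges at v and E[U] for the edges inside U.

A *b-matching* is a function x: E → Z_{≥0} with x(δ(v)) ≤ b(v) for all v. Its *size* is |x| = x(E). It is *capacitated* if also x ≤ c. The task is to find a capacitated b-matching maximizing Σ w(e)x(e). Ordinary matching is the case b ≡ 1. Arithmetic on the input numbers has unit cost.

Kao, Lam, Sung and Ting [16] decomposed maximum weight bipartite matching into W cardinality problems. Huang and Kavitha [15] and Pettie [19] obtained such reductions in general graphs, the latter from an algorithm of Gabow [8]. The version in [15] also produces an integral optimal dual solution and a decomposition theorem. Combined with the recent almost-linear cardinality algorithm of OpenAI [18], these reductions take W·m^{1+o(1)} time.

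A second algorithm in [15] treats capacitated b-matching in bipartite graphs. Extending the approach to b-matching in general graphs is the open problem of that paper. Replacing vertices by copies does not settle it, because the resulting graph grows with the quotas.

Large quotas also separate the two graph classes in running time. The bipartite problem is a minimum cost flow problem and takes m^{1+o(1)} time for polynomially bounded data [5]. In general graphs, the best bound we know without polynomial dependence on the quotas or capacities is Õ(nm). It comes from Anstee's method [1], which uses one flow computation and O(n) searches, implemented as in [9].

**Table 1.** Algorithms for weighted capacitated b-matching in general graphs with polynomially bounded data. Here β = b(V) and S = Σ w(e)c(e).

| Running time | Algorithm | Note |
|---|---|---|
| Õ(nm) | Anstee [1], with [5, 9] | |
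| Õ(√β·m) | Gabow [10] | c ≡ 1 |
| Õ(n^{2/3}m) | Duan, He and Zhang [6] | simple graphs, c ≡ 1 |
| Õ(Wβ^ω) | Gabow and Sankowski [11] | randomized |
| W·m^{5/3+o(1)} | Theorem 5 | Las Vegas |
| S^{1+o(1)} | Theorem 5, using [18] | Monte Carlo |

Our main result, Theorem 4, carries the reduction, the integral certificate and the decomposition theorem of [15] over to capacitated b-matching in general graphs. The algorithm uses the half-integral dual update of [8, 19] and shrinks critical sets, as in Pulleyblank's work on b-matching (see [20, Chapter 31]). The update depends only on the Gallai–Edmonds decomposition, which treats all copies of a vertex alike. Hence the copies are never constructed. No primal solution has to be passed between iterations either.

To turn the reduction into a faster algorithm, we solve the unweighted instances with Õ(m^{2/3}) flow computations each. The resulting bound is below Õ(nm) when Wm^{2/3} ≤ n^{1−ε}. For b ≡ 1 our results are no faster than [15] combined with [18]. The gain is in the class of problems covered and in the running time for large capacities.

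## 2. Maximum weight b-matching in general graphs

In this section there are no capacities. Every b-matching satisfies

x ≥ 0, x(δ(v)) ≤ b(v) for v ∈ V, x(E[U]) ≤ ⌊b(U)/2⌋ for U ⊆ V.

The dual program minimizes Σ b(v)y_v + Σ ⌊b(U)/2⌋z_U over y, z ≥ 0, subject to

cov(e) := y_u + y_v + Σ_{U: u,v∈U} z_U ≥ w(e) for each e = uv.

The *deficiency* of v under x is b(v) − x(δ(v)). The vertex is *saturated* if this is zero and *deficient* otherwise. A *maximum* b-matching is one of largest size. A graph with quotas is *critical* if, for each vertex v, some b-matching has deficiency 1 at v and 0 elsewhere.

The *blow-up* Ĥ of a graph H has b(v) copies of each vertex v. For each edge uv, it joins every copy of u to every copy of v. Matchings of Ĥ project onto the b-matchings of H.

**Proposition 1.** Let D be the set of vertices of H that are deficient in some maximum b-matching. Let A be the set of their neighbors outside D, and let C be the rest. Let x be any maximum b-matching.

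1. x saturates A ∪ C and uses no edge from A to A ∪ C.
2. Each component K of H[D] with at least two vertices is critical, and x(E[K]) = (b(K) − 1)/2.
3. Each component of H that meets D ∪ A contains a vertex deficient in x.

*Proof.* Automorphisms of Ĥ permute the copies of a vertex. So the Gallai–Edmonds sets of Ĥ are the blow-ups of D, A and C. The blow-up of K is connected, and is therefore a component of the blow-up of H[D]. Parts 1 and 2 now follow from the Gallai–Edmonds theorem [17, Theorem 3.2.1].

If x saturates a whole component of H, so does every maximum b-matching. That component then misses D, and hence A. ∎

The next proposition uses a sparse substitute for Ĥ, in the manner of Gabow [7].

**Proposition 2.** Given a maximum b-matching x of H, one can compute D in linear time. For any given v ∈ D, one can also compute in linear time a maximum b-matching in which v is deficient.

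*Proof.* Build an ordinary graph J with a matching as follows.

- For each edge e = uv, take min(x(e), 2) matched pairs of *ports*, each pair having one port at u and one at v.
- Give each deficient vertex one unmatched port.
- For each vertex v, take two matched pairs (a_v^j, ā_v^j), j = 1, 2. Join every port at v to both vertices a_v^j.
- For each edge uv, join both vertices ā_u^j to both vertices ā_v^j.

An alternating path from an unmatched port repeats the pattern port, a, ā, ā, a, port, followed by a matched port edge. It therefore describes alternate unit increases and decreases of x that keep x nonnegative. An augmenting path would enlarge x, so the matching of J is maximum. An even path ending in a port at v gives a b-matching of the same size with v deficient.

Conversely, let v ∈ D and lift x to Ĥ. Take a shortest even alternating path p_0, q_1, p_1, …, q_t, p_t from an unmatched copy to a copy of v.

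If p_i and p_j were copies of one vertex, with i < j, we could go from p_i to q_{j+1}, or stop at p_i if j = t. If q_i and q_j were copies of one vertex, we could go from p_{i−1} to q_j. So the path contains at most two copies of each vertex, and it can be traced in J.

Thus D is read off from one unsuccessful search of Edmonds in J. That search, and the recovery of a path, take linear time [12]. ∎

### 2.1. The algorithm

For 0 ≤ i ≤ W put w_i(e) = w(e) − (W − i). Let E_i = {e : w_i(e) ≥ 1} and m_i = |E_i|, so that Σ m_i = w(E).

The algorithm maintains y, z and a laminar family of *blossoms*, which is the support of z. The *children* of a blossom are its maximal proper sub-blossoms and its remaining vertices. The *nodes* are the maximal blossoms and the vertices outside them. A vertex keeps its quota as a node or child, while a blossom has quota 1. A node is *light* if it contains a vertex v with y_v = 0.

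After iteration i, an edge is *tight* if cov(e) = w_i(e). Let T_i be the multigraph on the nodes formed by the tight edges between distinct nodes.

1. Start with y = 0 and no blossoms.
2. For i = 1, …, W:
   - (a) Compute a maximum b-matching of T_{i−1}, and from it the sets D, A, C of nodes.
   - (b) Add 1 to y_v for every vertex v in a node of A. Subtract 1 from z_B for every blossom B ∈ A.
   - (c) Add 1/2 to y_v for every vertex v in a node of C.
   - (d) Consider each component K of T_{i−1}[D]. If it is a single blossom B, add 1 to z_B. If it has at least two nodes, make their union a new blossom B with z_B = 1. In that case store the graph K_B = K and the restriction of the b-matching to it.
   - (e) Discard each blossom with z_B = 0, so that its children become nodes.
3. Take two copies of T_W and join the two copies of each light node by an edge. Compute a maximum b-matching. Restrict it to the first copy and lift it to G as in Lemma 2.

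**Lemma 1.** The following hold after iteration i, for 0 ≤ i ≤ W.

1. y is nonnegative and half-integral, z is a positive integer on each blossom, and cov(e) ≥ w_i(e) for all e ∈ E.
2. For each blossom B, the graph K_B on its children is connected and critical, and its edges are tight.
3. T_i has a b-matching whose deficient nodes are all light.

*Proof.* For i = 0 we have w_0 ≤ 0 and every node is light. Assume the conditions for i − 1.

Augmenting in a blow-up never unmatches a vertex. By Condition 3, therefore, T_{i−1} has a maximum b-matching x whose deficient nodes are light. It need not be the one computed in step 2(a), since D, A and C do not depend on that choice.

The ends of a tight edge have y-values with the same fractional part, because w and z are integral. By Condition 2, the same is true of all vertices in one node. Proposition 1(3), applied to x, now shows that y is integral on every node of D ∪ A.

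*Condition 1.* Only the edge constraints need proof. Each weight grows by 1, and cov(e) grows as follows.

| Position of e | Increase |
|---|---|
| inside a node of A | 2 − 1 = 1 |
| both ends in nodes of C | 1 |
| both ends within one component of T_{i−1}[D] | 1 |
| between A and D | 1 |
| between a node of A and another node of A ∪ C | at least 3/2 |
| between D and C | 1/2 |
| between different components of T_{i−1}[D] | 0 |

An edge in either of the last two rows is absent from T_{i−1}, so it had positive slack. This slack is at least 1/2. In the last row it is an integer, and so at least 1.

*Condition 2.* New stored graphs are critical by Proposition 1(2). Every stored edge belongs to one of the first three rows, so it stays tight.

*Condition 3.* By Proposition 1(1), the edges used by x belong to the first four rows and stay tight. The deficient nodes of x lie in D and remain light.

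Contract the new blossoms. By Proposition 1(2), at most one unit of x leaves each of them. If none leaves, the blossom contained a deficient node and is light.

A discarded blossom B lies in A, so exactly one unit enters it. Add a b-matching of K_B with deficiency 1 at the child entered and 0 elsewhere. This saturates all children using tight edges. ∎

**Lemma 2.** A b-matching x as in Condition 3 lifts in linear time to a b-matching x̄ of G whose w_i-weight equals the dual objective.

*Proof.* Designate one vertex in each maximal blossom. It is the end of the entering edge used by x if there is one, and a vertex with y-value 0 otherwise.

In a blossom B with designated vertex v, use Proposition 2 to find a b-matching of K_B whose only deficiency is one unit at the child containing v. If that child is a blossom, designate v in it. In every other blossom child, designate the end of its unique used edge. Then recurse.

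The stored graphs are edge-disjoint. The children containing a designated vertex are found by climbing from that vertex, and each blossom is climbed through once. So the time is linear.

The result uses only tight edges and saturates every vertex with y_v > 0. It also has x̄(E[B]) = (b(B) − 1)/2 for each blossom B. These are the complementary slackness conditions. ∎

**Theorem 1.** The algorithm returns a maximum weight b-matching. Its final dual solution can be converted in linear time into an integral optimal one with laminar support.

*Proof.* Place the b-matching of Condition 3 in both copies in step 3, and put its deficiencies on the joining edges. This saturates every node. So every maximum b-matching does too, and its restriction to one copy satisfies Condition 3. Lemma 2 gives optimality.

For integrality we use a familiar rounding step (compare [4]). Let U be the set of vertices with nonintegral y-value. It is a union of nodes. Subtract 1/2 from y on U and add 1 to z_U.

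Coverage changes only on edges leaving U. Their coverage was nonintegral, so they had the slack 1/2 that they now lose. The objective changes by ⌊b(U)/2⌋ − b(U)/2 ≤ 0. ∎

**Theorem 2.** The algorithm makes W + 1 maximum cardinality b-matching calls. The i-th has at most m_i edges for i ≤ W, and the last has O(m) edges. All other work takes O(w(E)) time.

*Proof.* An edge of T_{i−1} has w_{i−1}(e) = cov(e) ≥ 0, so it lies in E_i. Vertices not incident with E_i are in no blossom and do not change in iteration i, so they can be skipped.

The coverages on E_i take O(m_i) time, using lowest common ancestors in the blossom forest. By Proposition 2, the rest of the iteration does too. ∎

### 2.2. A decomposition theorem

Let opt_i be the maximum w_i-weight of a b-matching in G_i = (V, E_i). Thus opt_0 = 0.

**Theorem 3.** For 1 ≤ i ≤ W, the graph G_i has a b-matching x_i that is optimal for both w_{i−1} and w_i. Consequently |x_i| = opt_i − opt_{i−1}, and the maximum weight in G is Σ_{i=1}^W |x_i|.

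*Proof.* Take x from the proof of Lemma 1, and let x_i be its lift before iteration i. It is supported on E_i and is optimal for w_{i−1} by Lemma 2.

Its edges stay tight during the iteration. Every vertex whose y-value grows is saturated by x_i. Every new blossom B has x_i(E[B]) = (b(B) − 1)/2 by Proposition 1(2). So complementary slackness holds for w_i as well.

Finally, w_i(x_i) − w_{i−1}(x_i) = |x_i|, and the sum telescopes. ∎

## 3. Maximum weight capacitated b-matching

The linear constraints are now 0 ≤ x ≤ c, the degree constraints, and

x(E[U]) + x(F) ≤ ⌊(b(U) + c(F))/2⌋ for U ⊆ V, F ⊆ δ(U). (∗)

Here δ(U) is the set of edges leaving U. This system is known to be totally dual integral [20, Chapter 32]. The next theorem computes the integral certificate.

**Theorem 4.** For arbitrary integral b and c, a maximum weight capacitated b-matching in a general graph can be found with W + 1 maximum cardinality b-matching calls and O(w(E)) further time. The i-th call has at most 3m_i edges for i ≤ W, and the last has O(m) edges.

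The first W calls give an integral optimal dual solution, represented by a laminar family on O(m) elements. Theorem 3 also holds for capacitated b-matchings.

*Proof.* We use the standard subdivision. Replace each e = uv by a path u, e_u, e_v, v. Give both new vertices quota c(e), and give all three edges weight w(e). Call the resulting instance (G′, b′).

A capacitated b-matching x gives the values (x(e), c(e) − x(e), x(e)) on this path. Conversely, feasible values (p, q, r) satisfy p + q + r ≤ c(e) + min(p, r), and we set x(e) = min(p, r). Hence, for any nonnegative weights, the two optima differ by Σ w(e)c(e), and this map preserves optimality.

Theorems 1 and 2, applied to G′, give the algorithm. The map does not depend on the weights, so Theorem 3 transfers too.

For the dual, let (y, z) be the integral solution for G′, with edge slacks σ. For an arbitrary real vector x on E, let x′ = (x, c − x, x). Write opt for the optimum in G. Expanding the definition of σ gives the identity

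opt − w(x) = Σ_{v∈V} y_v(b(v) − x(δ(v))) + Σ_U z_U(⌊b′(U)/2⌋ − x′(E′[U])) + Σ_f σ_f x′(f).

For a set U in this sum, define three objects.

- U_0 = U ∩ V.
- P is the set of edges whose two new vertices lie in U.
- F is the set of edges uv with u, e_u ∈ U and v, e_v ∉ U.

Then b′(U) ≥ b(U_0) + c(F) + 2c(P). Moreover x′(E′[U]) = c(P) + Σ a_e x(e), with integers a_e ≤ 1 on E[U_0] ∪ F and a_e ≤ 0 elsewhere. So the bracket for U equals the slack of (∗) for (U_0, F), plus a nonnegative combination of the x(e), plus a nonnegative constant.

Give that constraint the multiplier z_U, and keep y on V. Give x(e) ≤ c(e) the multiplier σ_{e_u e_v}. Comparing coefficients in the identity shows that this integral dual solution is feasible and has value at most opt. ∎

### 3.1. Solving the unweighted instances

In this subsection H is an unweighted instance with m edges, no isolated vertices and polynomially bounded quotas. We may assume that m is large. The *gap* of a b-matching is the maximum size minus its size. We use the fact that maximum flows and minimum cost flows with polynomially bounded integral data take deterministic almost-linear time [5].

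We work in the skew-symmetric framework of Goldberg and Karzanov [13]. As in Goldberg and Rao [14], arcs of large capacity start with length zero. The sampling argument in Lemma 4 is related to adaptive sequencing for matroids [3].

The residual network 𝒩 of a b-matching x has nodes s, s′, and two nodes v, v′ for each vertex v. Its arcs come in *mirror* pairs:

- s → v and v′ → s′, with capacity the deficiency of v;
- u → v′ and v → u′ for each edge e = uv, with unbounded capacity;
- v′ → u and u′ → v for each edge e = uv, with capacity x(e).

Primes denote mirrors. Truncate all capacities at 2m, and put λ = ⌈10 log₂ m⌉. An arc of capacity at least λ is *thick*. Split every other arc into parallel *thin* arcs of capacity 1, paired with their mirrors.

A *symmetric flow* is an integral s–s′ flow that is equal on mirror arcs. One of value 2g enlarges x by g. A simple s–s′ path is *admissible* if it never uses both a thin arc and its mirror. Such a path and its mirror form a symmetric flow.

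If the gap is at least k, where k ≤ m, the blow-up contains k disjoint augmenting paths. Projecting them and removing cycles gives the following.

(†) There are k admissible paths that, in total, use each mirror pair at most as often as its capacity.

A path is *regular* if it uses no arc together with its mirror. A *fragment* φ = (U, e) consists of a node set U = U′ with s ∉ U and a *base* arc e entering U. Let χ_φ be 1 on e and e′, −1 on the other arcs entering or leaving U, and 0 elsewhere.

**Proposition 3 (Goldberg and Karzanov [13]).** Consider a skew-symmetric graph with symmetric nonnegative lengths ℓ. In near-linear time one can decide whether it has a regular s–s′ path. If so, one can find a shortest one, of length d, together with potentials π and fragments with weights ξ_φ > 0 such that the following hold.

1. The fragments are laminar. If the base of a fragment also enters a fragment containing it, their bases coincide.
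2. π(s′) − π(s) = d. The reduced lengths ℓ(a) + Σ ξ_φ χ_φ(a) + π(tail a) − π(head a) are symmetric and nonnegative, and they vanish on bases. Call an arc of reduced length 0 a *zero* arc.
3. Let (U, e) be a maximal fragment and a ≠ e′ a zero arc leaving U. There is a regular path of zero arcs that begins with e, runs inside U and ends with a. On it, χ_φ sums to 0 for every fragment φ contained in U. This *connector* can be recovered in time near-linear in the size of the fragment.

**Lemma 3.** Give 𝒩 symmetric nonnegative lengths that are positive on thin arcs. In Õ(m) time one can either certify that no admissible path exists, or find one and build a skew-symmetric network Z on a subset of the arcs, such that:

- (a) every shortest admissible path of 𝒩 contains the arcs of an admissible path of Z;
- (b) no cycle of Z contains a thin arc;
- (c) a symmetric flow in Z can be converted in Õ(m) time into one of the same value in 𝒩.

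*Proof.* Replace each thick arc by three parallel copies. Admissible paths then correspond to simple regular paths. Apply Proposition 3.

No copy of a thick arc is a base. Indeed, by part 1, at most one of the three copies is a base and at most one is the mirror of a base. If one were a base, a copy of neither kind would have strictly smaller reduced length, contradicting part 2. So all bases are thin. The three copies have equal reduced lengths, and we merge them again.

Let Z consist of the zero arcs that do not lie inside a fragment. Replace each maximal fragment (U, e) by two nodes q, q′. The base e enters q, and e′ leaves q′. All other leaving arcs leave q, and all other entering arcs enter q′.

On a regular s–s′ path, each χ_φ sums to at most 0. So a path of length d uses only zero arcs and makes all these sums 0. It therefore visits each maximal fragment at most once, entering by the base or leaving by its mirror. This proves (a).

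Inserting connectors and their mirrors turns a cycle of Z into a closed walk of zero arcs on which each χ_φ sums to 0. That walk has length 0, which proves (b).

Each node q carries at most one unit of flow. A connector and its mirror use a thin arc at most once and a thick arc at most three times. This proves (c). ∎

**Lemma 4.** Let m^{2/3} ≤ k ≤ m. In expected time (m/k)·m^{1+o(1)} one can find either

- a symmetric flow in Z of value Ω(k/log m), or
- a set of arcs of total capacity at most k/2 that, together with its mirror, meets every admissible path of Z.

*Proof.* We first split Z into three parts.

*The partition.* Order the strong components of Z topologically, with s first, as in the 2-SAT algorithm of [2]. Let I consist of the nodes whose component precedes its mirror. Let Q consist of the nodes whose component is its own mirror. The remaining nodes form I′.

An arc u → v has mirror v′ → u′. Hence no arc enters I and no arc leaves I′. For the same reason, every arc within Q lies in a strong component, so it is thick by Lemma 3(b).

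Subdivide each arc leaving I by a new node, which is placed in I. The first piece keeps the capacity and the second gets capacity 2m. Do the mirror operation at I′. An arc from I to I′ thus becomes three pieces. Now every arc not inside I or I′ is thick. Call these the *middle* arcs.

An s–s′ path has two *ends* a, b ∈ I: its last node in I, and the mirror of its first node in I′. It consists of a middle part and two *halves*. The halves are a path from s to a and, after mirroring, a path from s to b. Both lie in Z[I]. The halves of an admissible path share no thin arc.

Let N = O(m log m) bound the numbers of nodes and arcs in 𝒩 and in the subdivided network. Put

L = ⌈log₂ N⌉, h = ⌊k/(2L + 2)⌋, R = ⌈8N/h⌉, t = ⌊h/(96R)⌋.

Then t ≥ m^{1/3}/polylog m.

*Classes.* For a list X of nodes of I, possibly with repetitions, let r(X) be the maximum flow in Z[I] from s to unit sinks at its entries. This is the rank function of a matroid, namely a gammoid.

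We maintain a list P, initially empty, with |P| ≤ h/24. Put ρ(X) = r(P + X) − r(P). Fix a maximum integral flow f to P. Then ρ(X) is the maximum flow to X in the residual graph of f.

Call a node *dead* if it is unreachable in that residual graph. Call a reachable node *free* if no residual arc of capacity 1 lies on all paths to it. Group the other reachable nodes into *classes* according to the first such arc. A dominator tree gives this classification in near-linear time.

By the max-flow min-cut theorem, ρ(a, b) = 2 exactly when neither node is dead and they do not lie in a common class. Moreover, the only residual arc entering a class from a reachable node outside it is its defining arc.

*A small cut.* Let X_0 be the set of dead nodes. All arcs entering X_0 are saturated, and no flow leaves it. Their total capacity is therefore the flow delivered in X_0, which is at most |P|.

For a class X, let κ(X) be the original capacity entering X from outside X ∪ X_0. Let α(X) be the flow delivered in X plus the flow from X to X_0. By conservation, the residual capacity entering X from outside X ∪ X_0 is κ(X) − α(X). Hence

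κ(X) = 1 + α(X), and Σ_X α(X) ≤ |P|.

Let Y contain the arcs entering X_0, together with the arcs counted by κ(X) for every class with α(X) > 0. Its capacity is at most 3|P| ≤ h/8. It has the following property.

(‡) If ρ(a, b) ≤ 1 and both halves of a path avoid Y, then a and b lie in one class X with κ(X) = 1. Both halves use the thin arc counted by κ(X).

In particular, Y ∪ Y′ meets every admissible path with ρ(a, b) ≤ 1.

*A round.* Number the classes with L-bit strings. For each bit position, form a subnetwork of Z as follows. A path may leave I only at a free node or in a class whose bit is 0. It may enter I′ only at the mirror of a free node or of a class whose bit is 1. Compute a maximum s–s′ flow in each subnetwork.

Every path in these subnetworks has ρ(a, b) = 2. Conversely, each path with ρ(a, b) = 2, or its mirror, occurs in one of them.

If all L flow values are below h, return Y together with the L minimum cuts. Their total capacity is at most (L + 1)h ≤ k/2. They contain no piece of capacity 2m, so they correspond to arcs of Z with no greater total capacity.

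Otherwise take an integral flow of value h in one subnetwork. Decompose it into h simple paths, discarding cycles. Draw t of these paths independently and uniformly, and append their ends to P in order. Call a draw *good* if its two ends increase r(P) by 2.

We perform 2R rounds unless a cut is returned earlier. Thus |P| ≤ 4Rt ≤ h/24, as required.

*Counting good draws.* Call a path of the current round *spoiled* once its ends have ρ(a, b) ≤ 1. By submodularity it then stays spoiled. Define

Ψ = 2·(number of free nodes) + (number of classes).

As P grows, dead nodes stay dead and no node becomes free. The surviving members of a class stay in one class. So Ψ never increases, and initially Ψ ≤ 2N.

Suppose a round ends with at least h/2 spoiled paths. Take Y for the enlarged list. At most h/4 of the round's paths meet Y ∪ Y′, so (‡) applies to at least h/4 of them. Their classes are distinct, since the arc counted by κ(X) carries only one path of the flow.

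Each such class contains a pair that had ρ(a, b) = 2 at the start of the round. It therefore contains a formerly free node or members of two former classes. So Ψ drops by at least h/4, and at most R rounds end in this way.

While fewer than half the paths are spoiled, each draw is good with probability at least 1/2. So the probability that a round ends with fewer than half spoiled and fewer than t/4 good draws is at most e^{−t/16}. With high probability, 2R rounds give g ≥ Rt/4 = Ω(h) good draws.

*The symmetric flow.* The 2g ends of the good draws are independent in the matroid, so one integral flow in Z[I] serves them all. Add its mirror, the middle parts of the good draws, and their mirrors. The result is symmetric, conserves flow and has value 2g.

It remains to check the middle arcs. Consider one of capacity u ≥ λ. Each draw adds at most 2 to its load, with conditional expectation at most 2u/h. There are at most h/48 draws, so these expectations total at most u/24. By Chernoff's bound, the load exceeds u with probability at most 2^{−u} ≤ m^{−10}.

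We check the loads and the value, and restart if either check fails.

*Running time.* A round takes O(L) flow computations. The path decomposition is kept implicit with dynamic trees [21]. This gives the ends of all h paths, and on replay the sum of any selected middle parts, in Õ(N) time.

The good draws are identified by one minimum cost maximum flow, in which the j-th entry of P has sink cost j. By the matroid greedy rule, it serves exactly the entries that increase the rank of their prefix. Finally, R = Õ(m/k). ∎

**Lemma 5.** A maximum b-matching of H can be found in expected time m^{5/3+o(1)}.

*Proof.* Compute a maximum fractional b-matching by a flow in the bipartite double cover. It is half-integral, so rounding it down leaves a gap of at most m/2.

For m^{2/3} ≤ k ≤ m, an *attempt* proceeds as follows. Give thin arcs length 1 and thick arcs length 0, and apply Lemmas 3 and 4. If a flow is returned, enlarge x by Ω(k/log m) and end the attempt. If a set of arcs is returned, add 1 to the length of each mirror pair it meets, and repeat.

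Lengths are integers. By Lemma 3(a), every admissible path therefore has length at least j after j repetitions. The sum of capacity times length over the mirror pairs is then at most N + jk/2. If the gap is at least k, (†) gives

kj ≤ N + jk/2, that is, j ≤ 2N/k.

So if this number of repetitions is exceeded, or no admissible path exists, the attempt ends and certifies that the gap is below k. An attempt takes expected time (m/k)²·m^{1+o(1)}.

Let k run downward through the powers of two between m^{2/3} and m. For each k, make attempts until one certifies a gap below k. The gap is below 2k when this value of k is reached, so O(log m) attempts suffice. These stages take expected time m^{5/3+o(1)}.

The remaining gap is O(m^{2/3}). Close it by single admissible paths, at Õ(m) time each. ∎

**Theorem 5.** A maximum weight capacitated b-matching in a general graph with weights in {1, …, W} can be computed

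1. by a Las Vegas algorithm in expected time W·m^{5/3+o(1)}, together with an integral optimal dual solution, if b and c are bounded by a polynomial in m; or
2. in time S^{1+o(1)} with high probability, where S = Σ w(e)c(e).

*Proof.* Part 1 follows from Theorem 4 and Lemma 5. In a call with few edges, the size of the quotas affects only the initial flow, which takes m^{1+o(1)} time.

For part 2 we use the following result of [18]. In a simple graph with p vertices and edges in total, a spanning subgraph with prescribed degrees is found, if one exists, in p^{1+o(1)} time with probability at least 2/3.

First truncate b(v) at c(δ(v)). In each call, an edge arising from e has an end of quota at most c(e). Replace each edge by as many parallel edges as the smaller quota of its ends, and truncate the quotas at the new degrees. The i-th call then has size O(c(E_i)), and the last has size O(c(E)).

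Add a vertex of prescribed degree d, joined to each node v by b(v) edges. Prescribe degree b(v) at v. Replace each edge by a path of three edges whose inner vertices have prescribed degree 1. The resulting graph is simple. It has the required subgraph exactly when some b-matching has total deficiency d.

Binary search on the size of the b-matching now solves the call. Repeat each test O(log S) times and verify any subgraph returned. Since Σ_i c(E_i) = S, the total time is S^{1+o(1)}. ∎

## 4. Conclusions and open problems

The decomposition into one unweighted problem per weight level holds in general graphs with arbitrary quotas and capacities. The graphs it produces have sizes independent of those numbers, and it yields an integral certificate of optimality. For sparse graphs with small weights and polynomially bounded capacities, it gives a subquadratic algorithm.

By Theorem 4, any faster cardinality subroutine immediately improves Theorem 5. The dependence on W remains linear. We leave open whether the problem with large capacities can be solved in O(m^{2−ε}) time, for some ε > 0, for all polynomially bounded weights.
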